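\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Maximum Likelihood Market Regimes Have No Continuous-Time Limit When Volatility Varies Continuously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}

Continuous-time portfolio optimization with regime switching needs a generator and regime labels, which are usually taken from a hidden Markov model fitted to returns. We study this fit as the sampling interval $\Delta$ tends to zero, for continuous prices with positive, continuous and nonconstant volatility. Fix any number $l\ge2$ of regimes and a regular compact emission family containing at least two of the Gaussian laws that the normalized returns locally follow. We prove that every limit of the maximum likelihood transition matrix is irreducible. Each fitted regime therefore lasts a bounded number of observations on average, however slowly volatility moves, and the fitted generator diverges like $1/\Delta$. For Gaussian emissions and markets close to a true $l$-regime market, we find a sharp threshold that decides whether the fitted transition matrix tends to the identity. Imposing a fixed generator does not repair the labels. For two fixed centred Gaussian regimes and H\"older volatility whose occupation density is continuous and positive at the decision boundary, the Viterbi path through $n$ observations of a fixed window switches asymptotically $Cn/(\log n)^3$ times, with $C$ explicit.

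\section{Introduction}

Since Hamilton (1989), financial markets have often been described by a few persistent regimes. Ang and Bekaert (2002) studied their value for asset allocation, and Zhou and Yin (2003) solved the continuous-time Mean-Variance (MV) problem with regimes. Building on Wang and Zhou (2020), Chen, Li and Saunders (2025) introduced the Exploratory MV problem with Regime Switching (EMVRS), with a reinforcement learning algorithm for the regime-dependent volatilities and Sharpe ratios. Their algorithm takes the generator and the regime path as inputs. On real data they fit a Hidden Markov Model (HMM) and use the Viterbi path in place of the regimes.

If the market really has finitely many volatility levels, this step is natural, because quadratic variation reveals the level; see Krishnamurthy, Leoff and Sass (2018). In practice a model with a few regimes is only an approximation. One hopes that the fitted regimes then describe long periods of low and high volatility, and that finer data describe them better. There is empirical reason for doubt. Ryd\'en, Ter\"asvirta and \AA sbrink (1998) found that fitted HMMs forget volatility too quickly. Bulla (2011) and Nystrup, Lindstr\"om and Madsen (2020) proposed Student emissions and jump penalties to increase persistence. Chaudhary (2026) reports transition rates that are incompatible across sampling frequencies.

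In this paper, we show that the hope fails for a structural reason. There are three main results.

Firstly, suppose that the values taken by volatility fill an interval, and that the compact emission family contains two of the corresponding Gaussian laws. Then, for every fixed number $l\ge2$ of regimes, all limits of the maximum likelihood transition matrix are irreducible (Theorem \ref{thm:main}). A sampled continuous-time chain would instead have transition matrix $\Id+O(\Delta)$. The result holds even if volatility is smooth and increasing, so that it crosses each level once. It also holds for stationary ergodic volatility over a growing time span. With the fitted generator and convergent regime parameters, the EMVRS value function converges to that of a market with one regime (Corollary \ref{cor:emv}).

Secondly, for Gaussian emissions we find the threshold at which persistence is lost (Theorem \ref{thm:threshold}). It is determined by the expected square root of the likelihood ratio between regimes. For markets close to a true $l$-regime market, with volatility in a compact range, it governs the global maximum of the likelihood (Corollary \ref{cor:global}).

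Thirdly, for two fixed centred Gaussian regimes and H\"older volatility with a continuous occupation density, we find the exact asymptotic number of Viterbi switches when persistence is imposed (Theorem \ref{thm:count}).

The closest statistical work is that of Mevel and Finesso (2004), Douc and Moulines (2012), and Pouzo, Psaradakis and Sola (2022). At a fixed sampling interval, they prove convergence of misspecified estimators to the maximizers of a limiting criterion. Our preliminary Theorem \ref{thm:limit} is of that kind. The new question is where the maximizers lie. The answer contrasts with GARCH, whose misspecified filters can recover volatility at high frequency (Nelson, 1992) and whose fitted persistence tends to one (Jensen and Lange, 2010).

The mechanism is known in statistical physics. A two-state HMM is a random field Ising chain; see Bechhoefer (2015). Derrida and Hilhorst (1983) discovered that its Lyapunov exponent is singular in the off-diagonal entries of the transfer matrix. Rigorous results for these $2\times2$ matrices include Genovese, Giacomin and Greenblatt (2017), Giacomin and Greenblatt (2022), and Collin, Giacomin, Greenblatt and Hu (2025). Collin, Giacomin and Hu (2024) describe the domain walls. We need a cruder form of this singularity, but at an arbitrary stochastic matrix of any size, and we prove it directly.

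Section \ref{sec:prelim} sets up the problem. Section \ref{sec:main} gives the main theorem and its consequences. Section \ref{sec:persist} treats the threshold and imposed persistence. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

On a filtered probability space carrying a Brownian motion $W$, let the log price satisfy
\[
dY_t=\mu_t\,dt+\sigma_t\,dW_t ,
\]
where $\mu$ is progressively measurable and $\sigma$ is positive, adapted and c\`adl\`ag. Both may depend on $W$. The investor observes the normalized returns
\[
Z_k=\Delta^{-1/2}(Y_{k\Delta}-Y_{(k-1)\Delta}),\qquad k=1,\dots,n,
\]
with $\Delta=\Delta_n\to0$. We consider two designs, each with a {\it variance law} $\nu$.
\begin{itemize}
\item[(F)] The window $n\Delta=T$ is fixed, $\mu$ is locally bounded, and $\nu=T^{-1}\int_0^T\delta_{\sigma_t^2}\,dt$.
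\item[(E)] $n\Delta\to\infty$, $\sup_t\E\mu_t^2<\infty$, $\sigma$ is stationary and ergodic with $\E\sigma_0^2<\infty$, and $\nu$ is the law of $\sigma_0^2$.
\end{itemize}
A {\it word} is a finite sequence $w=(z_1,\dots,z_m)$ of real numbers, and $ww'$ denotes concatenation. Under $\PP_v$ and $\E_v$ the letters are independent with the $N(0,v)$ density $\varphi_v$.

\begin{definition}
Let $\nu$ be a probability measure on $(0,\infty)$ with finite mean. A sequence of samples of lengths $n\to\infty$ is {\rm locally Gaussian with variance law $\nu$} if the following holds for every $m$. Let $w_1,\dots,w_N$, $N=\lfloor n/m\rfloor$, be the consecutive blocks of length $m$. Then
\[
\frac1N\sum_{b=1}^N F(w_b)\longrightarrow\int \E_vF\,\nu(dv)
\]
for every continuous $F:\R^m\to\R$ of at most quadratic growth.
\end{definition}

\begin{lemma}\label{lem:local}
In either design, every subsequence of sample sizes has a further subsequence along which the returns are almost surely locally Gaussian with variance law $\nu$.
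\end{lemma}

We may therefore work with deterministic, locally Gaussian samples.

\subsection{The Regime Fitting Problem}

Throughout, an {\it emission family} is a family $\{f_\vartheta:\vartheta\in K\}$ of positive probability densities on $\R$, where $K$ is a compact metric space, $f_\vartheta(z)$ is jointly continuous, and
\begin{equation}\label{eq:family}
|\log f_\vartheta(z)|\le C_0(1+z^2).
\end{equation}
{\it Gaussian emissions} are those with $\vartheta=(\text{mean},\text{variance})$ in a compact subset of $\R\times(0,\infty)$. Student densities with location and scale in such a set and degrees of freedom in $[1,\infty]$ also qualify.

Fix $l\ge2$. A parameter $\theta=(\vartheta_1,\dots,\vartheta_l,P)$ consists of emissions $f_i=f_{\vartheta_i}$ and an arbitrary $l\times l$ stochastic matrix $P$. Put
\[
M_\theta(w)=\prod_{k=1}^m\bigl[\operatorname{diag}(f_1(z_k),\dots,f_l(z_k))P\bigr],\qquad
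L_\theta(w)=\max_i\sum_jM_\theta(w)_{ij}.
\]
Thus $L_\theta$ is the likelihood with the best initial regime. Let $\ell_n(\theta)=n^{-1}\log L_\theta(Z_1,\dots,Z_n)$.

\begin{definition}
A sequence $\hat\theta_n$, with transition matrices $\hat P_n$, is a {\rm maximum likelihood fit} if $\liminf_n[\ell_n(\hat\theta_n)-\ell_n(\theta)]\ge0$ for every $\theta$ whose transition matrix has positive entries.
\end{definition}

This includes exact global maximizers of the likelihood, whether the initial law is estimated, stationary, or fixed with positive entries. Since $L_\theta(ww')\le L_\theta(w)L_\theta(w')$, we can define
\[
\Lambda^{(m)}(\theta,v)=\frac1m\E_v\log L_\theta(z_1,\dots,z_m),\qquad
\Lambda=\lim_m\Lambda^{(m)}=\inf_m\Lambda^{(m)},
\]
\[
\LL_\nu(\theta)=\int\Lambda(\theta,v)\,\nu(dv),\qquad \MM(\nu)=\operatorname*{arg\,max}_\theta\LL_\nu(\theta).
\]
Let $\theta^\eps$ have the emissions of $\theta$ and the transition probabilities $(1-\eps)P_{ij}+\eps/l$. Comparing entries gives
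\begin{equation}\label{eq:cost}
\Lambda(\theta^\eps,v)\ge\Lambda(\theta,v)+\log(1-\eps).
\end{equation}

\begin{theorem}\label{thm:limit}
The set $\MM(\nu)$ is nonempty and compact. For locally Gaussian samples with variance law $\nu$, every limit point of a maximum likelihood fit lies in $\MM(\nu)$.
\end{theorem}

The set $\MM(\nu)$ does not depend on the order or the speed with which volatility visits its levels. This would be harmless if its elements had $P=\Id$, since the dynamics could then appear in the $O(\Delta)$ correction.

\section{Fitted Regimes under Continuous Volatility}\label{sec:main}

\subsection{Irreducibility Theorem}

We use the following condition.
\begin{itemize}
\item[(C)] The support of $\nu$ in $(0,\infty)$ is an interval $I$, and the emission family contains $\varphi_v$ for at least two values $v\in I$.
\end{itemize}
In design (F), the support is a nondegenerate interval whenever the path of $\sigma$ is continuous and nonconstant.

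\begin{theorem}\label{thm:main}
Let $l\ge2$ and assume (C). Then every $\theta\in\MM(\nu)$ has an irreducible transition matrix, and its emission densities are not all equal.
\end{theorem}

\begin{corollary}\label{cor:duration}
Under (C) there is $c>0$, depending only on $\nu$, $l$ and the emission family, such that every maximum likelihood fit to locally Gaussian samples with variance law $\nu$ satisfies
\[
\min_i\bigl(1-(\hat P_n)_{ii}\bigr)\ge c\qquad\text{for all large }n .
\]
In either design, if (C) holds almost surely, then the fitted mean durations $\Delta/(1-(\hat P_n)_{ii})$ are all $O_{\PP}(\Delta)$.
\end{corollary}

Every exit rate of the fitted generator $\hat Q_n=(\hat P_n-\Id)/\Delta$ thus lies between $c/\Delta$ and $1/\Delta$. The lower bound also holds for any generator $Q$ with $e^{\Delta Q}=\hat P_n$, because then $1-(\hat P_n)_{ii}\le\Delta|q_{ii}|$.

The idea of the proof is as follows. An optimal chain cannot leave a regime unused. If it had several classes, each would therefore be best for some range of variances, and two of them would tie at some $v_0\in I$. Near $v_0$, ordinary sampling noise produces stretches of data that favour the other class. Opening transitions of probability $\eps$ lets the model profit from these stretches. The gain is at least of order $\eps^\chi/\log(1/\eps)$ with $\chi<1$, whereas by \eqref{eq:cost} the cost is only of order $\eps$.

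\subsection{Consequences for the Labels and for EMVRS}

A Viterbi path is a most probable regime sequence under $\hat\theta_n$, for any initial law. A {\it spell} is a maximal interval on which the path is constant. Let $s_n(i,k)$ be the fraction of the observations that lie in spells of regime $i$ of length at least $k$.

\begin{theorem}\label{thm:viterbi}
Assume (C), and let a maximum likelihood fit to locally Gaussian samples with variance law $\nu$ converge to $\theta$ along a subsequence. There is a density $f$ such that, along this subsequence,
\[
\lim_{k\to\infty}\limsup_n s_n(i,k)=0\qquad\text{for every regime $i$ with }f_i\ne f .
\]
At least one regime has $f_i\ne f$. For centred Gaussian emissions, $f$ can be taken to be the limiting emission with the largest variance.
\end{theorem}

With two centred Gaussian regimes on a fixed window, for example, the calendar length of the longest spell labelled calm tends to zero.

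Now give regime $i$ an interest rate $r_i$, a Sharpe ratio $\rho_i$ and a volatility $\sigma_i$. Let $\xi>0$ be the exploration weight, $x$ the wealth, $\tau$ the remaining time, and $y$ the Lagrange multiplier minus the target. Up to an additive constant, the EMVRS value function of Chen, Li and Saunders (2025, Theorem 3.1) is the solution, quadratic in $x$, of
\begin{equation}\label{eq:hjb}
V_\tau=r_ixV_x+\sum_jq_{ij}V(\tau,x,j)-\frac{\rho_i^2V_x^2}{2V_{xx}}-\frac\xi2\log\frac{2\pi\xi}{\sigma_i^2V_{xx}},\qquad V(0,x,i)=(x+y)^2.
\end{equation}

\begin{corollary}\label{cor:emv}
In the setting of Theorem \ref{thm:viterbi}, let $\omega$ be the stationary law of the limiting transition matrix. Let $V_n$ solve \eqref{eq:hjb} with generator $\hat Q_n$ and with any regime parameters that converge to $(r_i,\rho_i,\sigma_i)$, $\sigma_i>0$. Put $\bar r=\sum\omega_ir_i$, $\bar\rho^2=\sum\omega_i\rho_i^2$ and $\bar\sigma=\prod\sigma_i^{\omega_i}$. Then, for all $\tau,x,y$ and every $i$,
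\[
V_n(\tau,x,i)\longrightarrow e^{-\bar\rho^2\tau}(e^{\bar r\tau}x+y)^2-\frac{\xi\tau}2\log\frac{\pi\xi}{\bar\sigma^2}-\frac{\xi(\bar\rho^2-2\bar r)\tau^2}4 .
\]
\end{corollary}

The limit is the value function of a market with one regime. The policy may still use the current label, but the fitted model values all starting regimes equally. It also sees no unhedgeable interest rate risk, since the quadratic part is a perfect square.

\section{Persistent Regimes}\label{sec:persist}

\subsection{The Threshold for Persistence}

Not every misspecification destroys persistence. For given emissions $f_1,\dots,f_l$, define
\[
\Gamma(v)=\min_i\max_{j\ne i}\E_v\sqrt{f_j(z)/f_i(z)} .
\]
Call regime $i$ {\it best at $v$} if it maximizes $\E_v\log f_i$. If $\Gamma(v)<1$, Jensen's inequality shows that the minimizing $i$ is the unique best regime. The inequality $\Gamma(v)\le1$ is the central condition of van Erven et al.\ (2015), for logarithmic loss and learning rate $1/2$.

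\begin{theorem}\label{thm:threshold}
Consider Gaussian emissions. Let $\theta_0=(\boldsymbol\vartheta_0,\Id)$ and compute $\Gamma$ from its emissions.
\begin{enumerate}
\item[(i)] If $\nu(\Gamma>1)>0$, then $[\LL_\nu(\theta_0^\eps)-\LL_\nu(\theta_0)]/\eps\to+\infty$ as $\eps\downarrow0$.
\item[(ii)] Suppose that $\nu$ is carried by a compact set $J\subset(0,\infty)$ on which $\Gamma<1$, and that each regime is best on a set of positive $\nu$-measure. Then there is $c>0$ such that, for all $(\boldsymbol\vartheta,P)$ near $\theta_0$,
\[
\LL_\nu(\boldsymbol\vartheta,P)\le\LL_\nu(\boldsymbol\vartheta,\Id)-c\max_i(1-P_{ii}).
\]
\end{enumerate}
\end{theorem}

The square root appears because an excursion to another regime needs two transitions. Near a true regime-switching market, this local criterion decides the global problem.

\begin{corollary}\label{cor:global}
Let $\nu_0$ have exactly $l$ support points $v_1,\dots,v_l$, and let the Gaussian emission family contain $\varphi_{v_1},\dots,\varphi_{v_l}$. Compute $\Gamma$ from these densities. Fix a compact $J\subset(0,\infty)$ containing the $v_i$, and a compact $J'\subset J\cap\{\Gamma>1\}$, possibly empty. For every $\nu$ on $J$ that is sufficiently close to $\nu_0$ in the weak topology:
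\begin{enumerate}
\item[(i)] if $\Gamma<1$ on $J$, then every element of $\MM(\nu)$ has $P=\Id$;
\item[(ii)] if $\nu(J')>0$, then no element of $\MM(\nu)$ has $P=\Id$.
\end{enumerate}
\end{corollary}

By Theorem \ref{thm:limit}, $\hat P_n\to\Id$ in the first case. In the second, the norm of $\hat Q_n$ is of order $1/\Delta$.

\subsection{Imposing Persistence}

One may try to avoid the problem by fixing the generator in advance or by penalizing switches. Take $f_1=\varphi_{v_1}$ and $f_2=\varphi_{v_2}$ with $v_1<v_2$. The two regimes fit equally well at
\[
v_0=\frac{\log(v_2/v_1)}{1/v_1-1/v_2}.
\]
For $x\in\{1,2\}^n$ let $N(x)$ be the number of switches, and consider the score
\begin{equation}\label{eq:score}
\sum_{k=1}^n\log f_{x_k}(Z_k)-\frac h2N(x).
\end{equation}

\begin{theorem}\label{thm:count}
In design (F), assume that almost surely $\sigma$ is H\"older continuous of some fixed order, and that $\nu$ has a density $g$ near $v_0$ which is continuous at $v_0$. Let $h=h_n\to\infty$ be deterministic with $\log h=o(\log n)$. If $\hat x$ maximizes \eqref{eq:score} up to a bounded error, then
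\[
\frac{h^3}{n}N(\hat x)\overset{\PP}{\longrightarrow}\frac{\pi^2}6\,v_0\,g(v_0)\Bigl(\log\frac{v_2}{v_1}\Bigr)^3 .
\]
In particular, let $\hat x$ be the Viterbi path for $P=e^{\Delta Q}$, with a fixed irreducible generator $Q$ and a fixed positive initial law. Writing $v_i=\sigma_i^2$, we have
\begin{equation}\label{eq:count}
\frac{(\log n)^3}{n}N(\hat x)\overset{\PP}{\longrightarrow}\frac{\pi^2}6\,v_0\,g(v_0)\Bigl(\log\frac{\sigma_2}{\sigma_1}\Bigr)^3 .
\end{equation}
\end{theorem}

When $g(v_0)>0$, a model that expects a bounded number of switches thus produces $n^{1-o(1)}$ of them.

\section{Examples}\label{sec:examples}

\subsection{A Market That Almost Has Two Regimes}

Let $f_i=\varphi_{\sigma_i^2}$ with $\sigma_1<\sigma_2$, and put $a=\sigma_1^{-2}-\sigma_2^{-2}$. Then
\[
\E_v\sqrt{f_2/f_1}=\Bigl(\frac{\sigma_1/\sigma_2}{(1-av/2)_+}\Bigr)^{1/2},\qquad
\E_v\sqrt{f_1/f_2}=\Bigl(\frac{\sigma_2/\sigma_1}{1+av/2}\Bigr)^{1/2}.
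\]
Hence $\Gamma(v)>1$ exactly when
\[
\frac{2\sigma_1^2\sigma_2}{\sigma_1+\sigma_2}<v<\frac{2\sigma_1\sigma_2^2}{\sigma_1+\sigma_2},
\]
and $\Gamma<1$ outside the closure of this interval.

Chen, Li and Saunders (2025) simulate regimes with volatilities of $20\%$ and $30\%$. The interval then corresponds to volatilities between about $21.9\%$ and $26.8\%$. Suppose that such a market also spends a sufficiently small positive fraction of its time at a third level, and fit two regimes. If that level is $10\%$ or $60\%$, the fitted transition matrix still tends to the identity. If it is $25\%$, the fitted generator diverges like $1/\Delta$.

\subsection{Continuously Varying Volatility}

Let the variance rise linearly from $0.04$ to $0.09$ over a fixed window. For every $l\ge2$ and every Gaussian family containing $\varphi_v$ for $v$ in this range, all fitted mean durations are $O_\PP(\Delta)$. If we instead fix the two regimes above and a generator, then $g(v_0)=20$ and $v_0\approx0.0584$, and the limit in \eqref{eq:count} is about $0.128$. The logarithmic factor makes this second effect one of high-frequency data.

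In design (E), condition (C) covers stationary Heston variance under the Feller condition and stationary exponential Ornstein--Uhlenbeck variance, for any family containing two centred Gaussian densities. Running the variance process faster or slower leaves $\MM(\nu)$ unchanged.

\section{Conclusion}\label{sec:conclusion}

Under condition (C), maximum likelihood gives every regime a mean duration that is bounded when counted in observations. At high frequency the fitted calendar duration is therefore set by the sampling interval, and the fitted chain cannot be read as a sample from a fixed continuous-time chain. Neither Student emissions nor any larger fixed number of regimes avoids this. Comparing fitted generators across sampling frequencies is a natural check before using one in a control problem.

Several questions remain. We have not computed the constant in Corollary \ref{cor:duration}, so the size of the effect in daily data is not settled here. Our results concern global maximizers with a fixed number of regimes. They do not cover local maxima found by the EM algorithm, or a number of regimes that grows with $n$. In the persistent case we prove $\hat P_n\to\Id$, but not convergence of the generator.

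\section*{Bibliography}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ang, A., and Bekaert, G. (2002). International asset allocation with regime shifts. {\it Rev. Financ. Stud.} 15.

Asmussen, S., and Pihlsg\aa rd, M. (2007). Loss rates for L\'evy processes with two reflecting barriers. {\it Math. Oper. Res.} 32.

Bechhoefer, J. (2015). Hidden Markov models for stochastic thermodynamics. arXiv:1504.00293.

Bulla, J. (2011). Hidden Markov models with $t$ components. Increased persistence and other aspects. {\it Quant. Finance} 11.

Chaudhary, J. (2026). Multi-scale Markov switching GARCH. arXiv:2606.06190.

Chen, Y. M., Li, B., and Saunders, D. (2025). Exploratory mean-variance portfolio optimization with regime-switching market dynamics. arXiv:2501.16659.

Collin, O., Giacomin, G., Greenblatt, R. L., and Hu, Y. (2025). On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case. arXiv:2501.08797.

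Collin, O., Giacomin, G., and Hu, Y. (2024). The random field Ising chain domain-wall structure in the large interaction limit. arXiv:2401.03927.

Derrida, B., and Hilhorst, H. J. (1983). Singular behaviour of certain infinite products of random $2\times2$ matrices. {\it J. Phys. A} 16.

Douc, R., and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. {\it Ann. Statist.} 40.

van Erven, T., Gr\"unwald, P., Mehta, N., Reid, M., and Williamson, R. (2015). Fast rates in statistical and online learning. {\it J. Mach. Learn. Res.} 16.

Genovese, G., Giacomin, G., and Greenblatt, R. L. (2017). Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. {\it Comm. Math. Phys.} 351.

Giacomin, G., and Greenblatt, R. L. (2022). Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case. {\it ALEA} 19.

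Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. {\it Econometrica} 57.

Jensen, A. T., and Lange, T. (2010). On convergence of the QMLE for misspecified GARCH models. {\it J. Time Ser. Econom.} 2.

Krishnamurthy, V., Leoff, E., and Sass, J. (2018). Filterbased stochastic volatility in continuous-time hidden Markov models. {\it Econom. Stat.} 6.

Mevel, L., and Finesso, L. (2004). Asymptotical statistics of misspecified hidden Markov models. {\it IEEE Trans. Automat. Control} 49.

Nelson, D. B. (1992). Filtering and forecasting with misspecified ARCH models I. {\it J. Econometrics} 52.

Nystrup, P., Lindstr\"om, E., and Madsen, H. (2020). Learning hidden Markov models with persistent states by penalizing jumps. {\it Expert Syst. Appl.} 150.

Pouzo, D., Psaradakis, Z., and Sola, M. (2022). Maximum likelihood estimation in Markov regime-switching models with covariate-dependent transition probabilities. {\it Econometrica} 90.

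Ryd\'en, T., Ter\"asvirta, T., and \AA sbrink, S. (1998). Stylized facts of daily return series and the hidden Markov model. {\it J. Appl. Econometrics} 13.

Wang, H., and Zhou, X. Y. (2020). Continuous-time mean-variance portfolio selection: a reinforcement learning framework. {\it Math. Finance} 30.

Yin, G., and Zhou, X. Y. (2004). Markowitz's mean-variance portfolio selection with regime switching: from discrete-time models to their continuous-time limits. {\it IEEE Trans. Automat. Control} 49.

Zhou, X. Y., and Yin, G. (2003). Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model. {\it SIAM J. Control Optim.} 42.

}

\appendix
\section{Proofs and Derivations}

Write $c(w)=C_0\sum_k(1+z_k^2)$. By \eqref{eq:family}, a word of length $m$ satisfies, entrywise,
\begin{equation}\label{eq:envelope}
e^{-c(w)}P^m\le M_\theta(w)\le e^{c(w)}P^m,\qquad\text{and so}\qquad |\log L_\theta(w)|\le c(w).
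\end{equation}

\subsection{Proof of Lemma \ref{lem:local}}

In design (F), localization lets us assume that $\mu$ and $\sigma$ are bounded. Fix $m$ and put
\[
\underline t=m\Delta\lfloor t/(m\Delta)\rfloor,\qquad
Z_k'=\Delta^{-1/2}\int_{(k-1)\Delta}^{k\Delta}\sigma_{\underline t}\,dW_t,\qquad
\delta_n=\frac1{n\Delta}\int_0^{n\Delta}\E(\sigma_t-\sigma_{\underline t})^2dt .
\]
In (F), $\delta_n\to0$ by bounded convergence. In (E) the same holds, because stationarity and right continuity give $\E(\sigma_t-\sigma_0)^2\to0$ as $t\downarrow0$. By It\^o's isometry,
\begin{equation}\label{eq:freeze}
\frac1n\sum_k\E(Z_k-Z_k')^2\le2\Delta\sup_t\E\mu_t^2+2\delta_n .
\end{equation}

Let $F$ be bounded and Lipschitz, or let $F(w)=\sum_k z_k^2$. By \eqref{eq:freeze} and Cauchy--Schwarz, we may replace $Z$ by $Z'$ in the block average of $F$. Given the past at the start $t$ of a block, its term has mean $\E_{\sigma_t^2}F$. The centred terms are uniformly integrable martingale differences, so their average tends to zero in $L^1$. Since $\delta_n\to0$, the average of the conditional means differs by $o_\PP(1)$ from $(n\Delta)^{-1}\int_0^{n\Delta}\E_{\sigma_t^2}F\,dt$. This equals $\int\E_vF\,d\nu$ in (F), and converges to it in (E) by the ergodic theorem.

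A diagonal argument over $m$ and a countable convergence-determining class now gives a subsequence along which, almost surely, every empirical block law converges weakly and in second moment. This is the assertion. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

By \eqref{eq:envelope} and dominated convergence, $\LL_\nu$ is the infimum over $m$ of the continuous functions $\int\Lambda^{(m)}d\nu$. It is therefore upper semicontinuous on a compact space, and $\MM(\nu)$ is nonempty and compact.

Suppose $\hat\theta_n\to\theta_*$ along a subsequence. Cut the sample into blocks of length $m$. Local Gaussianity makes $c(w)$ uniformly integrable under the empirical block laws, and gives $\max_kZ_k^2=o(n)$, so the incomplete last block is negligible. Submultiplicativity and joint continuity of $\log L_\theta(w)$ give $\limsup\ell_n(\hat\theta_n)\le\int\Lambda^{(m)}(\theta_*,v)\,d\nu$ for every $m$. Hence $\limsup\ell_n(\hat\theta_n)\le\LL_\nu(\theta_*)$.

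For any $\theta$, bounding the last transition in $w$ from below gives
\[
L_{\theta^\eps}(ww')\ge(\eps/l)L_{\theta^\eps}(w)L_{\theta^\eps}(w').
\]
Thus $\liminf\ell_n(\theta^\eps)\ge\int\Lambda^{(m)}(\theta^\eps,v)\,d\nu+m^{-1}\log(\eps/l)$. Let $m\to\infty$ and use \eqref{eq:cost} and the definition of the fit. We obtain $\LL_\nu(\theta_*)\ge\LL_\nu(\theta)+\log(1-\eps)$ for every $\eps\in(0,1)$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:duration}}

We first prove four lemmas for an arbitrary fixed $\theta$, and write $M=M_\theta$.

Zero patterns of nonnegative matrices form a finite semigroup, so there is $d\ge1$ such that $P^d,P^{2d},\dots$ all have the same pattern. Write $j\to k$ if $(P^d)_{jk}>0$. This relation is transitive, and $\cS=\{i:i\to i\}$ is nonempty. For $i\in\cS$ let $[i]=\{j:i\to j\to i\}$. The matrix $P^d$ is positive on $[i]\times[i]$.

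In this subsection all word lengths $|w|$ are positive multiples of $d$. The first and last $d$ letters of $w$ are denoted by $w^-$ and $w^+$. Let $p_*$ be the least positive entry of $P^d$, and define
\[
a_i(w)=\log M(w)_{ii}\quad(i\in\cS),\qquad \beta(u)=2c(u)+\log(l/p_*)\quad(|u|=d).
\]

\begin{lemma}\label{lem:classes}
For $i\in\cS$,
\begin{equation}\label{eq:quasi}
0\le a_i(w_1w_2)-a_i(w_1)-a_i(w_2)\le\beta(w_1^+)+\beta(w_2^-).
\end{equation}
The limit $\Lambda_i(v)=\lim_{|w|\to\infty}\E_va_i(w)/|w|$ exists, is continuous in $v$, and satisfies
\begin{equation}\label{eq:mean}
|w|\Lambda_i(v)-2\E_v\beta\le\E_va_i(w)\le|w|\Lambda_i(v).
\end{equation}
Moreover, $\Lambda(\theta,v)=\max_{i\in\cS}\Lambda_i(v)$.
\end{lemma}

\begin{proof}
A path of positive weight between two states of $[i]$ is in $[i]$ after every multiple of $d$ steps. Apply \eqref{eq:envelope} to $w^+$. It shows that changing the column of an entry of $M(w)$ within $[i]\times[i]$ changes the entry by a factor of at most $e^{2c(w^+)}/p_*$. The same holds for rows, with $w^-$. Since $M(w_1w_2)_{ii}=\sum_{j\in[i]}M(w_1)_{ij}M(w_2)_{ji}$, we get \eqref{eq:quasi}. We also get
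\begin{equation}\label{eq:entries}
\log M(w)_{jk}\le a_i(w)+\beta(w^-)+\beta(w^+)\qquad(j,k\in[i]).
\end{equation}
As functions of the length, $\E_va_i$ is superadditive and $\E_va_i+2\E_v\beta$ is subadditive. This gives the limit and \eqref{eq:mean}. The convergence is locally uniform in $v$, so $\Lambda_i$ is continuous.

Clearly $\Lambda\ge\max_i\Lambda_i$. For the converse, take independent words $w_1,\dots,w_N$ of length $m$. Then
\[
L_\theta(w_1\cdots w_N)\le l^{N}\max_{x_0\to\cdots\to x_N}\prod_{b=1}^NM(w_b)_{x_{b-1}x_b}.
\]
By transitivity, all but at most $l-1$ steps of such a chain take place inside a class $[i]$, and these steps form at most $l$ runs. Bound the exceptional factors by $\exp(\max_bc(w_b))$ and the others by \eqref{eq:entries}. Both $\max_bc(w_b)$ and $\max_{i,k}|\sum_{b\le k}(a_i(w_b)-\E_va_i(w_b))|$ have expectation $O(\sqrt N)$, the latter by Doob's inequality. Take expected logarithms, divide by $N$, and let $N\to\infty$. This yields
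\[
m\Lambda(\theta,v)\le\log l+2\E_v\beta+m\max_i\Lambda_i(v).
\]
Now let $m\to\infty$.
\end{proof}

For $i,j\in\cS$ put
\[
D_{ij}(w)=a_j(w)-a_i(w)-\beta(w^-)-\beta(w^+).
\]
By \eqref{eq:quasi}, $D_{ij}(w_1w_2)\ge D_{ij}(w_1)+D_{ij}(w_2)$.

\begin{lemma}\label{lem:link}
If $\E_ve^{D_{ij}(w)/2}>1$ for words of some length $m$, then
\[
\lim_{\eps\downarrow0}\ [\Lambda(\theta^\eps,v)-\Lambda_i(v)]/\eps=+\infty .
\]
When $P=\Id$, this also holds with $d=1$ and $\beta=0$.
\end{lemma}

\begin{proof}
We use only the property \eqref{eq:quasi} of $\beta$, which gives the last sentence. Write $D=D_{ij}$ and $h=\log(l/\eps)$. We have $M_{\theta^\eps}(w)\ge(1-\eps)^{|w|}M(w)$. Redirecting the last transition also gives
\[
M_{\theta^\eps}(w)_{kk'}\ge(1-\eps)^{|w|}e^{-h}M(w)_{kk}\qquad\text{for all }k,k'.
\]

Consider a word $\mathbf w=u_0w_1u_1\cdots w_Bu_B$, with $|u_b|=d$ and all $w_b$ of the same length. Select any subset of the $w_b$, and cut $\mathbf w$ at both ends of each selected word. Keep only the paths that start and end at $i$, and that start each selected word at $j$ and finish it at $i$. Their log weight under $\theta^\eps$ is at least $|\mathbf w|\log(1-\eps)$, plus $a_j(w_b)-2h$ for each selected word, plus $a_i$ of each remaining piece. Bound $a_i(\mathbf w)$ from above by applying \eqref{eq:quasi} at the same cuts. Choosing the best subset, we obtain
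\[
\log L_{\theta^\eps}(\mathbf w)\ge|\mathbf w|\log(1-\eps)+a_i(\mathbf w)+\sum_{b=1}^B\bigl(D(w_b)-\beta(u_{b-1})-\beta(u_b)-2h\bigr)_+ .
\]
Choose $C$ with $\PP_v(\beta(u_0)+\beta(u_1)\le C-1)\ge1/2$. Taking expectations and letting $B\to\infty$ gives
\begin{equation}\label{eq:gain}
\Lambda(\theta^\eps,v)-\Lambda_i(v)\ge\log(1-\eps)+\frac{\PP_v(D(w_1)\ge2h+C)}{2(|w_1|+d)} .
\end{equation}

We bound the probability by exponential tilting. For words of length $m$, choose $C'$ and $\delta>0$ such that $\E_v[e^{D/2};|D|\le C']=e^{2\delta}$. Let $\tilde\PP$ have density $e^{D/2-2\delta}1_{\{|D|\le C'\}}$ with respect to $\PP_v$, and let $\gamma$ be the mean of $D$ under $\tilde\PP$. The relative entropy $\gamma/2-2\delta$ is nonnegative, so $\gamma\ge4\delta$.

Take $|w_1|=Nm$. Under $\tilde\PP^{\otimes N}$, the sum of the $N$ block values of $D$ lies within $N\delta$ of $N\gamma$ with probability at least $1/2$, once $N$ is large. Superadditivity and the change of measure give
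\[
\PP_v\bigl(D(w_1)\ge N(\gamma-\delta)\bigr)\ge\tfrac12e^{2\delta N-N(\gamma+\delta)/2}=\tfrac12e^{-N(\gamma-3\delta)/2}.
\]
Set $N=\lceil(2h+C)/(\gamma-\delta)\rceil$. The last term of \eqref{eq:gain} is then at least a positive constant times $\eps^\chi/\log(1/\eps)$, where $\chi=(\gamma-3\delta)/(\gamma-\delta)<1$.
\end{proof}

\begin{lemma}\label{lem:tie}
Suppose $\Lambda_i(v_0)=\Lambda_j(v_0)$, and $\Lambda_j(v_1)>\Lambda_i(v_1)$ for some $v_1>0$. Then there is a length $|w|$ for which $\E_ve^{D_{ij}(w)/2}>1$ for all $v$ near $v_0$.
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat $v=v_0$. Suppose that $\E_{v_0}e^{D_{ij}/2}\le1$ for every length. Let $u_1,u_2,\dots$ be independent words of length $d$ under $\PP_{v_0}$. Put
\[
X=a_j-a_i,\qquad X_k=X(u_1\cdots u_k),\qquad \beta_k=\beta(u_k),\qquad \bar\beta=\E_{v_0}\beta .
\]
Our supposition gives $\E(X_k)_+\le2+2\bar\beta$, and \eqref{eq:mean} gives $|\E X_k|\le2\bar\beta$. Hence $\sup_k\E|X_k|<\infty$. By \eqref{eq:quasi},
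\begin{equation}\label{eq:X}
|X_{k+N}-X_k-X(u_{k+1}\cdots u_{k+N})|\le\beta_k+\beta_{k+1}.
\end{equation}
Therefore $|\E[X_n\mid u_1,\dots,u_k]-X_k|\le\beta_k+3\bar\beta$ for $k<n$. Apply Doob's weak $L^1$ inequality to this martingale in $k$, and let $n\to\infty$. We find that
\[
X^*=\sup_k(|X_k|-\beta_k)<\infty\qquad\text{almost surely.}
\]
By \eqref{eq:X}, for all $k,N\ge1$,
\[
G_{k,N}:=X(u_{k+1}\cdots u_{k+N})-2\beta_k-\beta_{k+1}-\beta_{k+N}\le2X^* .
\]

On the other hand, $\E_{v_1}G_{1,N}\to\infty$ as $N\to\infty$. So for every $x$ there is $N$ with $\PP_{v_1}(G_{1,N}>x)>0$. Gaussian laws on finite words are equivalent, so $\PP_{v_0}(G_{1,N}>x)>0$ too. Disjoint windows are independent, and hence almost surely $G_{k,N}>x$ for some $k$. As $x$ is arbitrary, $X^*=\infty$ almost surely, a contradiction.
\end{proof}

\begin{lemma}\label{lem:perfect}
If $i\in\cS$ and $\Lambda_i(v)\ge\E_v\log\varphi_v$, then $i$ is recurrent for $P$, and $v$ is determined by $\theta$ and the communicating class of $i$.
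\end{lemma}

\begin{proof}
For $E\subset\R^m$, the number $q_m(E)=\int_EM(w)_{ii}\,dw$ is the probability that the HMM started at $i$ emits a word in $E$ and is at $i$ after $m$ transitions. By \eqref{eq:mean} and the log-sum inequality,
\[
2\E_v\beta\ge m\E_v\log\varphi_v-\E_va_i(w)\ge\PP_v(E)\log\frac1{q_m(E)}-\log2 .
\]
Take $E_m=\{|m^{-1}\sum_k\cos z_k-e^{-v/2}|<\delta\}$. Then $\PP_v(E_m)\to1$, so $\liminf_m q_m(E_m)>0$. In particular $(P^m)_{ii}$ does not tend to zero, and $i$ is recurrent. Under the HMM started at $i$, the average of $\cos z_k$ converges almost surely to a constant that depends only on the communicating class. As $\delta>0$ is arbitrary, this constant is $e^{-v/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta\in\MM(\nu)$. By Lemma \ref{lem:classes} we can choose a minimal set $\cS_0\subset\cS$ with $\max_{i\in\cS_0}\Lambda_i=\Lambda(\theta,\cdot)$ on $I$.

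Suppose that $\cS_0$ has at least two elements. The sets $I_i=\{v\in I:\Lambda_i(v)=\Lambda(\theta,v)\}$, $i\in\cS_0$, are nonempty, relatively closed, and cover $I$. Since $I$ is connected, two of them meet at some $v_0$. Let $\cS_1=\{i\in\cS_0:v_0\in I_i\}$. For each $i\in\cS_1$ choose $j\in\cS_1\setminus\{i\}$. Minimality gives a point at which $\Lambda_j>\Lambda_i$, so Lemma \ref{lem:tie} applies to each such pair. Every $v\in I$ near $v_0$ lies in $I_i$ for some $i\in\cS_1$. By Lemma \ref{lem:link},
\[
[\Lambda(\theta^\eps,v)-\Lambda(\theta,v)]/\eps\to+\infty
\]
for all such $v$, and they form a set of positive $\nu$-measure. By \eqref{eq:cost}, this quotient is at least $-2$ for all $v$ when $\eps\le1/2$. Fatou's lemma gives $\LL_\nu(\theta^\eps)>\LL_\nu(\theta)$ for small $\eps$, a contradiction.

Thus $\cS_0=\{i\}$. Suppose that $P$ is reducible, and choose $k$ outside the communicating class of $i$. Let $v\in I$ be such that $\varphi_v$ is in the family. Define $\theta'$ by making $k$ absorbing, with emission $\varphi_v$. This leaves $M(w)_{ii}$ unchanged. Hence $\Lambda(\theta',\cdot)\ge\Lambda_i=\Lambda(\theta,\cdot)$ on $I$. Maximality of $\theta$ and continuity force equality throughout $I$. In particular,
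\[
\Lambda_i(v)=\Lambda(\theta',v)\ge\E_v\log\varphi_v .
\]
By (C) this holds for two values of $v$, contradicting Lemma \ref{lem:perfect}. So $P$ is irreducible.

Finally, if all emissions were equal, replacing $P$ by $\Id$ would not change the likelihood. This would give a reducible maximizer, which we have excluded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:duration}]
The continuous function $\min_i(1-P_{ii})$ is positive on the compact set $\MM(\nu)$. Let $c$ be half its minimum there, and apply Theorem \ref{thm:limit}. If the last assertion failed, there would be a subsequence and numbers $c_n\to0$ for which $\PP(\min_i(1-(\hat P_n)_{ii})<c_n)$ stays bounded away from zero. This contradicts Lemma \ref{lem:local} and the first assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:viterbi} and Corollary \ref{cor:emv}}

\begin{proof}[Proof of Theorem \ref{thm:viterbi}]
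Call $i$ {\it holding} if, for every word, the constant path maximizes $\prod_{k=1}^mf_{x_k}(z_k)P_{x_kx_{k+1}}$ among paths with $x_1=x_{m+1}=i$. By irreducibility, a holding regime has $P_{ii}>0$.

Suppose that $i$ and $j$ are both holding. On a long word $(z,\dots,z)$, compare the constant path at $i$ with one that travels to $j$, stays there, and returns. This gives $P_{jj}f_j(z)\le P_{ii}f_i(z)$. By symmetry equality holds for all $z$, and integration gives $f_i=f_j$. So all holding regimes share one density $f$. If there are none, take any $f$. By Theorem \ref{thm:main}, some $f_i$ differs from $f$. For centred Gaussians, a regime whose variance is not maximal is not holding: one sufficiently large observation makes a detour through a more volatile regime better.

Let $i$ not be holding. By continuity there are $m$ and a nonempty open $O\subset\R^m$ such that, for all parameters near $\theta$ and all words in $O$, some path from $i$ to $i$ is strictly better than the constant one. A Viterbi path has positive weight. For large $n$ it therefore cannot equal $i$ at $m+1$ consecutive times whose first $m$ observations form a word in $O$.

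Cut the sample into blocks of length $Nm+1$. In a block labelled $i$ throughout, none of the $N$ consecutive words of length $m$ lies in $O$, which is a closed condition. At least a third of any spell of length at least $3(Nm+1)$ is covered by complete blocks. The portmanteau theorem gives
\[
\limsup_ns_n\bigl(i,3(Nm+1)\bigr)\le3\int(1-\PP_v(O))^N\,\nu(dv).
\]
The right side tends to zero as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:emv}]
Given Theorem \ref{thm:main}, this is a standard averaging argument; compare Yin and Zhou (2004). Substitute $V=Ax^2+2Bxy+Cy^2+D$ in \eqref{eq:hjb}. With componentwise products,
\begin{align*}
A'&=QA+(2r-\rho^2)A,& B'&=QB+(r-\rho^2)B,\\
C'&=QC-\rho^2B^2/A,& D'&=QD-\tfrac\xi2\log\bigl(\pi\xi/(\sigma^2A)\bigr),
\end{align*}
with initial values $1,1,1,0$.

Since $P$ is irreducible, the entries of $e^{\hat P_n-\Id}$ are bounded away from zero for large $n$. The chain $\alpha$ with generator $\hat Q_n$ is thus within $O(e^{-cs/\Delta})$ of its stationary law at time $s$, from any initial state. Consequently the law of $\alpha_s$ converges to $\omega$ for each $s>0$, and its occupation fractions converge to $\omega$ in $L^2$.

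The Feynman--Kac formula gives $A\to e^{(2\bar r-\bar\rho^2)\tau}$ and $B\to e^{(\bar r-\bar\rho^2)\tau}$, with uniform positive upper and lower bounds on compact time intervals. Duhamel's formula and bounded convergence then give
\[
C\to1-\int_0^\tau\bar\rho^2e^{-\bar\rho^2s}ds=e^{-\bar\rho^2\tau},\qquad
D\to-\frac\xi2\int_0^\tau\Bigl[\log\frac{\pi\xi}{\bar\sigma^2}+(\bar\rho^2-2\bar r)s\Bigr]ds .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold} and Corollary \ref{cor:global}}

For Gaussian emissions, the explicit Gaussian integral shows that $\E_v(f_j/f_i)^s$ is continuous in $(s,v,\boldsymbol\vartheta)$ as a map into $(0,\infty]$. Also, $\Lambda((\boldsymbol\vartheta,\Id),v)=\max_i\E_v\log f_i$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) If $\Gamma(v)>1$ and $i$ is best at $v$, then $\E_v\sqrt{f_j/f_i}>1$ for some $j$. Apply Lemma \ref{lem:link} with $d=m=1$ and $\beta=0$. Then integrate, using \eqref{eq:cost} and Fatou's lemma.

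(ii) We use the fractional moment method from the theory of disordered systems. For the emissions of $\theta_0$, the sets
\[
J_i=\bigl\{v\in J:\max_{j\ne i}\E_v\sqrt{f_j/f_i}<1\bigr\}
\]
are disjoint, relatively open, and cover $J$. They are therefore compact. So there are $s\in(1/2,1)$ and $\kappa<1$ such that $\E_v(f_j/f_i)^s\le\kappa$ for all $v\in J_i$, all $j\ne i$, and all $\boldsymbol\vartheta$ near $\boldsymbol\vartheta_0$.

Fix $v\in J_i$, and assume $p=\max_k(1-P_{kk})>0$. Define $B_{ik}=(P_{ik})^s$, and $B_{jk}=\kappa(P_{jk})^s$ for $j\neq i$. Expand the likelihood over paths and use $(\sum x_k)^s\le\sum x_k^s$. For $|w|=m$ this gives
\[
\E_v\Bigl(L_\theta(w)\Big/\prod_kf_i(z_k)\Bigr)^s\le\mathbf 1^\top B^m\mathbf 1 .
\]
Choose $C$ and $\kappa'<1$ with $\kappa(1+C)<\kappa'C$. Let $u_i=1$, and $u_j=Cp^s$ for $j\ne i$. For small $p$,
\[
(Bu)_i\le(P_{ii})^s+lCp^{2s},\qquad (Bu)_j\le\kappa p^s(1+C+lCp^s)\le\kappa'u_j\le(P_{ii})^su_j .
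\]
The spectral radius of $B$ is thus at most $1-s(1-P_{ii})+lCp^{2s}$. By Jensen's inequality,
\[
\Lambda(\theta,v)\le\E_v\log f_i-(1-P_{ii})+lCp^{2s}/s .
\]
Integrating gives
\begin{equation}\label{eq:stable}
\LL_\nu(\boldsymbol\vartheta,P)\le\LL_\nu(\boldsymbol\vartheta,\Id)-p\min_i\nu(J_i)+lCp^{2s}/s .
\end{equation}
The constants and the neighbourhood on which \eqref{eq:stable} holds do not depend on $\nu$. Since $2s>1$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Let $\theta_0$ have emissions $\varphi_{v_1},\dots,\varphi_{v_l}$ and $P=\Id$. Take any $\nu_k\to\nu_0$ weakly on $J$ and any $\theta_k\in\MM(\nu_k)$ with $\theta_k\to\theta$. For every $m$, joint continuity of $\Lambda^{(m)}$ gives
\[
\int\Lambda^{(m)}(\theta,v)\,d\nu_0\ge\limsup_k\LL_{\nu_k}(\theta_k)\ge\lim_k\LL_{\nu_k}(\theta_0)=\int\E_v\log\varphi_v\,d\nu_0 .
\]
Since $\int L_\theta(w)\,dw\le l$, Jensen's inequality gives $\Lambda(\theta,v)\le\E_v\log\varphi_v$ for all $v$. So equality holds at each $v_i$. By Lemmas \ref{lem:classes} and \ref{lem:perfect}, $\theta$ has $l$ distinct recurrent classes, and hence $P=\Id$. Equality then forces each $\varphi_{v_i}$ to be an emission of $\theta$. Thus $\theta=\theta_0$ after relabelling.

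In case (i), $\nu_k(J_i)\to\nu_0(\{v_i\})>0$, and \eqref{eq:stable} shows that $\theta_k$ has $P=\Id$ for large $k$. In case (ii), the function $\Gamma$ computed from $\theta_k$ exceeds one on $J'$ for large $k$, so Theorem \ref{thm:threshold}(i) excludes $P=\Id$. Since the parameter space is compact, no sequence of counterexamples can exist.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

Put $a=1/v_1-1/v_2$ and $\psi(z)=\log(f_2(z)/f_1(z))=a(z^2-v_0)/2$. Up to a term that does not depend on $x$ or $h$, the optimal score is
\[
F_h(w)=\max_x\Bigl[\sum_k\psi(z_k)1_{\{x_k=2\}}-\frac h2N(x)\Bigr].
\]
We have $-h/2\le F_h(ww')-F_h(w)-F_h(w')\le0$. Hence $\Phi(h,v)=\lim\E_vF_h(w)/|w|$ exists, and $\bigl|\E_vF_h(w)-|w|\Phi(h,v)\bigr|\le h/2$.

Let $\bar\psi=\E_v\psi=a(v-v_0)/2$. Couple the different variances by scaling the same Gaussian variables. This shows that $\Phi$ is nondecreasing in $v$ and $\Phi-\bar\psi$ is nonincreasing. In particular $\Phi$ is $a/2$-Lipschitz in $v$. Constant paths give $\Phi\ge\bar\psi_+$.

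\medskip\noindent{\it Step 1: constant variance.}
Let $G_k^i$ be the best score for the first $k$ letters, with an extra charge $h/2$ if the path does not end at $i$. Put $R_k=G_k^2-G_k^1+h/2$. The dynamic programming recursion reads
\[
R_{k+1}=R_k+\psi(z_{k+1})-U+U'\in[0,h],\qquad G^1_{k+1}=G^1_k+U,
\]
where $U=(R_k+\psi(z_{k+1})-h)_+$ and $U'=(-R_k-\psi(z_{k+1}))_+$. Thus $\Phi$ is the loss rate of a doubly reflected random walk. We compute it by the usual exponential identity; compare Asmussen and Pihlsg\aa rd (2007).

The chain $R$ is Feller on a compact set, so it has a stationary law. Changing $R_0$ changes $G_k^1$ by at most $h$. In stationarity we therefore have $\Phi=\E U>0$ and $\E U-\E U'=\bar\psi$.

Apply the implicit function theorem to $\gamma^{-1}\log\E_ve^{\gamma\psi}$, noting that $\operatorname{Var}_{v_0}\psi=a^2v_0^2/2$. For $v\neq v_0$ near $v_0$, the equation $\E_ve^{\gamma\psi}=1$ has a root
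\[
\gamma=-\frac{2(v-v_0)}{av_0^2}\,(1+O(|v-v_0|)).
\]
Then $\E e^{\gamma(R_k+\psi(z_{k+1}))}=\E e^{\gamma R_{k+1}}$, which is to say
\[
e^{\gamma h}\,\E(e^{\gamma U}-1)=\E(1-e^{-\gamma U'}).
\]
Here $U'\le av_0/2$. The variable $\psi$ is a shifted and scaled $\chi^2_1$ variable. Its hazard rate on $[0,\infty)$ lies between two positive constants, uniformly for $v$ near $v_0$. Conditioning on $R_k$ thus gives $\E[U^2e^{|\gamma|U}]\le C\,\E U$ for small $|\gamma|$, uniformly in $h$. Taylor expansion yields $\E U'/\E U=e^{\gamma(h+O(1))}$. Consequently, for large $h$ and uniformly for $0<|v-v_0|\le\delta$, with $\delta$ small and fixed,
\begin{equation}\label{eq:planck}
\Phi(h,v)-\bar\psi_+=\frac{|\bar\psi|}{e^{|\gamma|(h+O(1))}-1}.
\end{equation}
By monotonicity, the left side is $O(e^{-ch})$ uniformly for $|v-v_0|\ge\delta$. Substitute $v=v_0+u/h$ in \eqref{eq:planck}. Dominated convergence and $\int_0^\infty t(e^t-1)^{-1}dt=\pi^2/6$ give
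\begin{equation}\label{eq:kappa}
h^2\int(\Phi-\bar\psi_+)\,d\nu\longrightarrow g(v_0)\int_\R\frac{a|u|/2}{e^{2|u|/(av_0^2)}-1}\,du=\frac{\pi^2}{24}a^3v_0^4\,g(v_0)=:\kappa .
\end{equation}

\medskip\noindent{\it Step 2: the observed returns.}
We claim that
\begin{equation}\label{eq:approx}
F_h(Z_1,\dots,Z_n)=n\int\Phi(h,v)\,\nu(dv)+o_\PP(n/h^2).
\end{equation}
By localization, we may assume that $\mu$, $\sigma$ and a H\"older seminorm of $\sigma$ of some order $\eta\in(0,1/2]$ are bounded. Cut the sample into blocks of length $m=\lceil h^4\rceil$. There are five errors.
\begin{itemize}
\item The cuts cost $O(nh/m)$.
\item The incomplete last block contributes $O_\PP(m)$.
\item Replacing $Z$ by $Z'$ costs at most $\sum_k|\psi(Z_k)-\psi(Z'_k)|=O_\PP(n(m\Delta)^\eta)$, by \eqref{eq:freeze}.
\item Each block score has second moment $O(m^2)$. Replacing the scores by their conditional means costs $O_\PP(\sqrt{nm})$, by orthogonality of martingale differences.
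\item Replacing these means by $m\Phi(h,\sigma_t^2)$, with $t$ the start of the block, and then the sum by the integral, costs $O(nh/m+n(m\Delta)^\eta+m)$.
\end{itemize}
Each is $o_\PP(n/h^2)$, because $h\to\infty$ and $h=n^{o(1)}$. This proves \eqref{eq:approx}.

\medskip\noindent{\it Step 3: counting switches.}
Fix $\eps\in(0,1)$. Evaluating the score of $\hat x$ at the penalties $(1\pm\eps)h$ gives
\[
\frac{F_h-F_{(1+\eps)h}-O(1)}{\eps h/2}\le N(\hat x)\le\frac{F_{(1-\eps)h}-F_h+O(1)}{\eps h/2}.
\]
Apply \eqref{eq:kappa} and \eqref{eq:approx} at all three penalties. The term $n\int\bar\psi_+d\nu$ cancels, leaving
\[
2\kappa\frac{1-(1+\eps)^{-2}}\eps+o_\PP(1)\le\frac{h^3}nN(\hat x)\le2\kappa\frac{(1-\eps)^{-2}-1}\eps+o_\PP(1).
\]
Let $\eps\downarrow0$. The limit is $4\kappa$, which is the stated constant because $av_0=\log(v_2/v_1)$.

Finally, let $P=e^{\Delta Q}$. Along any path, the diagonal transitions contribute $O(n\Delta)=O(1)$ to the log probability. The numbers of switches in the two directions differ by at most one, and $\log(P_{12}/P_{21})=O(1)$. Uniformly in $x$, the log probability of the path is therefore $-\frac h2N(x)+O(1)$, where $h=-\log(P_{12}P_{21})=2\log n+O(1)$. This gives \eqref{eq:count}. \qed

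\end{document}
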